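# The Worst-Case Exchange Rate between Depth, Fidelity and Budget in Noisy Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy optimizer on a fixed budget must decide how many generations to run (depth) and how often to evaluate each candidate (fidelity). We determine the worst-case cost of both choices, up to absolute constants. Consider objectives with values in $[0,1]$, Gaussian noise of known standard deviation $\sigma\ge1$, and an optimizer that uses $B\ge C\sigma^2$ evaluations. In the worst case over problems, matching it with $T\le B$ generations at fidelity $k\le\sigma^2$ takes on the order of
$$B\cdot\max\{\sqrt k,\;B/T\}\cdot\exp\big(\Theta(B/(\sigma^2T))\big)$$
evaluations. The upper bound is a black-box simulation of the optimizer. The lower bound holds against all algorithms, on a tree landscape where the optimizer to be matched is a $(1,2)$-evolution strategy without resampling. The same law holds for pairwise-comparison optimizers under arbitrary noise, provided every comparison is within $1/(2\sigma)$ of a fair coin. Under Gaussian noise, for classes of $N\ge B^8$ objectives and $T\ge C\log N$, the worst-case cost of limited depth alone is $\Theta(B\min\{B/T,\log N\})$.

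## 1. Introduction

Policy search, simulation-based design and hyperparameter tuning all optimize a quantity that can only be measured with noise, and only a limited number of times. The measurements can be spread over many short generations. They can also be concentrated in a few long generations, in which each candidate is measured repeatedly.

Evolution strategies (ES) face this choice directly, because noise corrupts the ranking that drives their updates. The usual remedy is resampling. Wang and Lu (2026) argue for the opposite priority, *depth over fidelity*: when misranking is frequent, the generations lost to resampling matter more than the accuracy gained. Their evidence is a budget count, a one-step inequality and benchmark experiments.

This leaves the size of the trade-off open. An optimizer with fewer generations could compensate with better weights, a surrogate, or a different design. To put a price on depth, one must compare a deep optimizer with every shallow one.

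We make this comparison in the high-noise regime, in the worst case over problems. For objectives of unit range and noise level $\sigma\ge1$, the answer has three parts. Fidelity $k\le\sigma^2$ costs a factor $\sqrt k$ in budget. Compressing the depth of a fully sequential optimizer by a factor of at most $\sigma^2$ costs that same factor in budget. Further compression has exponential cost.

We prove the following.

- **An exchange law.** Theorem 1 gives matching bounds for all depths and fidelities. It covers Gaussian noise, and pairwise comparisons under arbitrary noise with frequent misranking.
- **A general method for reducing depth.** Speculative bootstrapping reproduces exactly the run of any algorithm with finitely many outcomes per step. The depth it needs is controlled by the information the run acquires (Theorem 2).
- **A landscape on which depth is necessary.** On it, a $(1,2)$-ES with one evaluation per candidate is optimal up to constants, and every shallower or higher-fidelity algorithm pays the full price (Section 5.3).
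- **A ceiling for finite classes.** With $N$ possible objectives and at least $C\log N$ generations, additional depth saves at most a factor $O(\log N)$. Theorem 3 gives the tight bound when $N\ge B^8$.

Section 3 defines the model, Section 4 describes the constructions, and Section 5 states the results. The proofs are in the appendices. The paper contains no experiments.

## 2. Related Work

**Resampling and batching.** The choice between accurate evaluation and more search goes back to Fitzpatrick and Grefenstette (1988). Arnold (2002) analyzes it for ES on the sphere, and Hansen et al. (2009) adapt the evaluation effort online. Fackeldey and Schütte (2026) describe a frontier between rounds and evaluations for one selection scheme.

In several bandit models, doubly logarithmically many batches suffice for near-optimal regret (Perchet et al., 2016; Li and Scarlett, 2022). Round lower bounds are known for convex optimization (Duchi et al., 2018) and pure exploration (Tuynman and Degenne, 2025). Polynomial gaps between sequential and batched sampling are known for active search (Jiang et al., 2018), and between adaptive and non-adaptive sampling for linear bandits (Maiti et al., 2026). Each of these results concerns a particular algorithm or family of problems.

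**Simulation, and our position.** Our constructions build on several existing ideas.

- The verification step in Section 4.2 is the block verification rule of Sun et al. (2025) for speculative decoding (Leviathan et al., 2023). We use it with unknown target probabilities and bound its number of rounds.
- Compressing an interaction to its information content is due to Barak et al. (2010). Braverman and Mao (2015) compress communication over very noisy channels.
- Section 4.1 uses a Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005) and a Poisson expansion as in Beskos et al. (2006). Conversions between weak and strong queries also appear in Ben-David and Blais (2020).
- Our hard instance combines search in a random tree (Karp and Pearl, 1983) with the task of producing a weakly correlated string. Gavinsky et al. (2019) used that task to obtain a square-root gap in query complexity.
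- Section 4.3 is a batched form of the estimation-to-decisions principle of Foster et al. (2021).

To our knowledge, a tight exchange rate between depth, fidelity and budget that covers all optimizers is new.

## 3. Preliminaries

### 3.1 Optimization under Noisy Evaluations

We minimize an unknown $f$ on a set $X$. Each evaluation at $x$ returns a fresh independent sample with mean $f(x)$. A parameter $\sigma\ge1$ is known. We consider two models.

- **Value model.** The objective takes values in $[0,1]$, and the noise is $\mathcal N(0,\sigma^2)$.
- **Comparison model.** The noise law is unknown and may depend on $x$. The optimizer to be matched uses only comparisons of two fresh evaluations, with ties broken at random. Every comparison it can make, on any sequence of outcomes, has winning probability in $[\frac12-\frac1{2\sigma},\frac12+\frac1{2\sigma}]$.

A *query* is one evaluation in the first model and one comparison in the second. After normalization, it returns either $\mathcal N(a,1)$ or a sign with mean $a$, where $|a|\le1/\sigma$. In the value model, $a=(f(x)-\frac12)/\sigma$.

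### 3.2 Fixed-Budget Protocol

In each *generation*, an algorithm chooses a list of evaluations from its earlier observations and its own randomness. It then sees all the results. It has *budget* $B$, *depth* $T$ and *fidelity* $k$ if, on every run:

- it makes at most $B$ evaluations;
- it uses at most $T$ generations;
- each point appearing in a generation is evaluated at least $k$ times in that generation.

Population sizes and repetition counts may be adaptive. A reevaluation chosen after seeing a result belongs to a later generation. Computation is not charged.

### 3.3 The Matching Budget

A *problem* consists of a family of noisy objectives and a tolerance $\varepsilon$. An algorithm solves it with confidence $q$ if its output satisfies $f(\hat x)-\inf f\le\varepsilon$ with probability at least $q$ for every member of the family.

The *matching budget* $\mathfrak B(B,T,k)$ is the least $B'$ with the following property. Every problem solved with confidence $0.9$ by some reference optimizer of budget $B$ is solved with confidence $0.8$ by some algorithm of budget $B'$, depth $T$ and fidelity $k$. The matching algorithm may use numerical values in both models.

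We write $\mathfrak B_N(B,T)$ for the same quantity in the value model, with $k=1$ and families of at most $N$ objectives. Logarithms are natural. The constants $c,C>0$ are absolute unless stated otherwise.

## 4. Method: Lazy Evaluation, Speculative Bootstrapping, and Median Replay

### 4.1 Lazy Evaluation

A very noisy query can usually be answered without consulting the objective, provided that it is occasionally answered with an amplified signal.

**Lemma 1 (Amplified coin).** *Let $1/\sigma\le p\le1$. There are a known number $b\in[p,Cp]$, with $b\le1$ in the comparison model, and a procedure that turns a query with mean $a$ into a random sign with mean $a/b$. The procedure repeats the query a random number of times. This number is drawn in advance, is at least $p^{-2}$, and has mean at most $Cp^{-2}$.*

**Lemma 2 (Lazy evaluation).** *Any algorithm making at most $B$ queries can be simulated exactly using only these coins, with at most $CpB$ flips in expectation.*

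For $p=1/\sqrt k$, this replaces $B$ single queries by $O(B/\sqrt k)$ measurements of fidelity $k$. Appendix A proves both lemmas.

### 4.2 Speculative Bootstrapping

Consider a procedure with $G$ steps. Each step runs an experiment, determined by the earlier outcomes, whose outcome lies in a set of size $M$. Experiments can be repeated independently. We condition on the procedure's own randomness and write $P$ for the unknown law of its outcome sequence.

Let $Q$ be a known law on outcome sequences with full support. For an ES, a natural choice is random selection.

Fix integers $\ell,r,m\ge1$ and a number $h\ge0$. Divide the steps into $W=\lceil G/\ell\rceil$ windows of length at most $\ell$. Suppose that $n$ steps of the current window remain. One generation processes $m$ independent drafts as follows.

1. **Draft.** Sample the remaining outcomes $z_1,\dots,z_n$ from $Q$, given the history. Let $q_i$ be the conditional law used for $z_i$. This determines $n$ experiments without running any.
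2. **Evaluate.** Run each experiment $r$ times, in parallel. Let $\hat p_i$ be the empirical law of the outcomes of experiment $i$.
3. **Weigh.** Set $w_0=e^{-h}$ and
$$w_i=\min\Big\{1,\;w_{i-1}\frac{\hat p_i(z_i)}{q_i(z_i)}\Big\},\qquad \rho_i=(w_{i-1}\hat p_i-q_i)_+ .$$
Write $|\rho_i|$ for the total mass of $\rho_i$.
4. **Verify.** With probability $w_n$, return the whole draft. Otherwise scan $i=n,\dots,1$, stopping at $i$ with probability $|\rho_i|/(1-w_{i-1}+|\rho_i|)$, where $0/0=0$. On stopping, return $z_1,\dots,z_{i-1}$ followed by a sample from $\rho_i/|\rho_i|$. If the scan never stops, the draft fails.

The output of the first draft that does not fail is appended to the history. All other data are discarded.

### 4.3 Median Replay

For a finite family $\mathcal F$ in the value model, maintain weights $\pi$ on $\mathcal F$, initially uniform. In each generation, let $g(x)$ be a $\pi$-median of the values $f'(x)$, $f'\in\mathcal F$. Run the reference optimizer offline on $g$ with synthetic noise. Evaluate the true objective once at each of its query points $x_1,\dots,x_B$, obtaining $y_1,\dots,y_B$. Then update
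$$\pi(f')\ \propto\ \pi(f')\exp\Big(-\frac1{4\sigma^2}\sum_t(y_t-f'(x_t))^2\Big).$$
At the end, return the offline run from a uniformly chosen generation.

## 5. Theory

### 5.1 The Exchange Law

**Theorem 1.** *In either model, let $\sigma\ge1$, and let $B\ge C\sigma^2$, $1\le T\le B$ and $k\ge1$ be integers. Put*
$$\kappa=\max\{1,k/\sigma^2\},\qquad R=\max\{\sqrt{\kappa k},\;\kappa B/T\}.$$
*Then*
$$cBR\exp\Big(\frac{cB}{\sigma^2T}\Big)\ \le\ \mathfrak B(B,T,k)\ \le\ CBR\exp\Big(\frac{CB}{\sigma^2T}\Big).\tag{1}$$
*The upper bound is attained by a simulation that does not use the family of objectives. For any $\delta\in(0,1)$, with $C$ depending on $\delta$, it reproduces the law of the reference optimizer's entire run within total variation distance $\delta$.*

Appendix C proves the upper bound and Appendix D the lower bound.

### 5.2 Information Controls the Required Depth

**Theorem 2.** *Speculative bootstrapping returns an exact sample from $P$. Each generation runs at most $m\ell r$ experiments. With $K=\mathrm{KL}(P\|Q)$, the number $\mathcal T$ of generations satisfies $\mathcal T\ge W$ and*
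$$\mathbb E\,\mathcal T\ \le\ \frac{1}{1-(1-e^{-h})^m}\left(W+\frac{W+2K+2G(M-1)/r}{1+h}\right).\tag{2}$$

The proof is in Appendix B. It needs no assumption on the size or shape of the noise.

For example, consider a $(1,\lambda)$-ES whose state depends on the evaluations only through the selected offspring. Let $w^\star_{t,i}$ be the conditional probability that offspring $i$ is selected in generation $t$. This is the *probabilistic elite membership* of Wang and Lu (2026). Take $Q$ uniform, $m=1$, $h=0$ and $r=(\lambda-1)\ell$ in (2).

**Corollary 1.** *Let $\lambda\ge2$ and $\ell\ge1$. For any objective and any noise law with independent repetitions, $G$ generations of this ES can be reproduced exactly with at most $\lambda^2\ell^2$ evaluations per generation and expected depth at most*
$$2+\frac{4G}{\ell}+2\,\mathbb E\sum_{t=1}^G\sum_{i=1}^\lambda w^\star_{t,i}\log(\lambda w^\star_{t,i}).$$

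The last term measures how far the elite memberships are from uniform. Each generation contributes little to it when misranking is frequent.

### 5.3 A Landscape on Which Depth Is Necessary

Let $L=\lfloor B/2\rfloor$, $0<a\le1/(4\sigma)$ and $0<\eta\le1/2$. Identify the vertices of a binary tree of depth $L$ with sign strings. Each internal vertex $v$ carries a hidden sign $\theta_v$. A leaf $z\in\{\pm1\}^L$ has score
$$U_\theta(z)=\sum_{t=1}^L z_t\,\theta_{z_1\cdots z_{t-1}}.$$

The search space consists of the non-root vertices and one *terminal point* $z^\dagger$ for each leaf. For an internal vertex $v$ and a sign $s$, define
$$f_\theta(vs)=\tfrac34-\sigma a\,s\,\theta_v,\qquad f_\theta(z^\dagger)=\eta\,\mathbf 1\{U_\theta(z)<aL/2\}.\tag{3}$$
The noise is $\mathcal N(0,\sigma^2)$ and the tolerance is $\varepsilon=\eta/2$. The minimum is $0$, and solving the problem means finding a leaf with score at least $aL/2$.

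The reference optimizer is a $(1,2)$-ES. Starting at the root, it evaluates both children once and moves to the one with the smaller observation. It returns the terminal point of the leaf it reaches.

The terms of its score are independent signs with mean $\operatorname{erf}(a)\ge a$. By Hoeffding's inequality it fails with probability at most $e^{-a^2L/8}$. Also $\operatorname{erf}(a)\le1/\sigma$, so the instance belongs to both models.

Call a run *blind* if all evaluations of terminal points are answered as though their value were $\eta$.

**Lemma 3.** *Let $\theta$ be uniform. Consider a blind run of any algorithm with budget $B'$, depth $T$ and fidelity $k$ that outputs a leaf $\hat z$. With $V=B'\min\{a^2,1/k\}$,*
$$\Pr\big(U_\theta(\hat z)\ge aL/2\big)\ \le\ e^{-a^2L/56}\Big(1+a\sqrt{V/T}\Big)^{2T}.\tag{4}$$

The lower bound in (1) follows by taking $\eta$ small. The next result shows that it also holds with a constant regret gap, and on a convex domain.

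**Proposition 1.** *Under the assumptions of Theorem 1:*

*(a) If $B\ge C\sigma^2\log B$, one can take $\eta=1/2$. The ES then has regret $0$ with probability at least $1-e^{-cB/\sigma^2}$ on every $f_\theta$. Any algorithm of depth $T$ and fidelity $k$ whose budget is below the lower bound in (1) has regret at least $1/2$, with at least that probability, on some $f_\theta$.*

*(b) If $k\le\sigma^2$, the lower bound in (1) also holds for linear objectives on a simplex of dimension $2^{O(B)}$.*

### 5.4 Finite Classes Cap the Value of Depth

**Proposition 2.** *In the value model, let $f\in\mathcal F$ and $|\mathcal F|\le N$. With $T$ generations and $BT$ evaluations, median replay reproduces the reference run within total variation distance $12\sqrt{\log N/T}$.*

**Theorem 3.** *Let $\sigma\ge1$, $B\ge C\sigma^2$, $N\ge B^8$ and $C\log N\le T\le B$. Then*
$$cB\min\{B/T,\log N\}\ \le\ \mathfrak B_N(B,T)\ \le\ CB\min\{B/T,\log N\}.$$
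*The upper bound needs only $N\ge2$ in place of $N\ge B^8$.*

Both results are proved in Appendix E.

### 5.5 Fixed-Budget Prediction

For $k\le\sigma^2$ and $B/T\le\sigma^2$, Theorem 1 reads
$$\mathfrak B\asymp\max\{\sqrt k\,B,\;B^2/T\}.$$
An algorithm with budget $B'$ and fidelity $k$ completes $T\le B'/k$ generations. Within this range, the largest reference budget that such algorithms can always match is therefore of order
$$\sqrt{B'T}.$$
Thus the worst-case value of the resources is the geometric mean of budget and depth, and fidelity matters only through the depth it removes. With $\lambda$ candidates per generation and $k$ evaluations each, this value is $B'/\sqrt{k\lambda}$.

## 6. Conclusion

In the high-noise regime, depth over fidelity holds as a worst-case theorem with a definite rate. Resampling $k\le\sigma^2$ times can force a factor $\sqrt k$ more evaluations, whatever the algorithm, and never forces more than that order. Depth can be exchanged for budget at a linear rate down to about $B/\sigma^2$ generations. Below that, the worst-case cost is exponential.

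These statements do not say that a given benchmark attains the worst case. Our hard instance has an exponentially large search space, and the constants are not optimized. Identifying low-dimensional families with the same exchange rate remains open.

## Impact Statement

This is a theoretical study of the resources used by black-box optimizers. We see no risks specific to it.

## Appendix A. Amplified Coins and Lazy Evaluation

**Proof of Lemma 1.** We first construct, for each real $s$, an estimator $Z_s$ with
$$\mathbb EZ_s=e^{\mathrm isa},\qquad |Z_s|\le e^{1/2}.$$
Put $j=1+\lfloor s^2\rfloor$, and let $\xi_1,\xi_2,\dots$ be repetitions of the query.

For Gaussian queries, take $Z_s=\exp(\mathrm is\bar\xi_j+s^2/(2j))$, where $\bar\xi_j$ is the mean of $j$ repetitions.

For signs, put $j'=\sqrt{j^2+s^2}\le j+\frac12$, draw $J\sim\mathrm{Poisson}(j')$, and take
$$Z_s=e^{j'-j}\prod_{l=1}^J\frac{j+\mathrm is\xi_l}{j'}.$$
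Each factor in the product has modulus one, and $\mathbb EZ_s=e^{j'-j}e^{j+\mathrm isa-j'}=e^{\mathrm isa}$. In both cases the expected number of repetitions is at most $2+s^2$.

Fix an odd, smooth, compactly supported function $H$ with $H(u)=u$ on $[-1,1]$. By Fourier inversion, $H(u)=\int\psi(\omega)\sin(\omega u)\,d\omega$ for a real Schwartz function $\psi$. Put $c_0=e^{1/2}\int|\psi|\ge1$.

Draw $\omega$ with density proportional to $|\psi|$. Output a sign with conditional mean
$$e^{-1/2}\operatorname{sign}(\psi(\omega))\operatorname{Im}Z_{\omega/p}\in[-1,1].$$
Its mean is $H(a/p)/c_0=a/(c_0p)$, since $|a|\le p$. The expected number of repetitions is at most $2+p^{-2}\mathbb E\omega^2$.

Take $b=c_0p$. In the comparison model with $c_0p>1$, use the raw comparison and $b=1$ instead. Finally, add $\lceil p^{-2}\rceil$ unused repetitions. ∎

**Proof of Lemma 2.** It suffices to simulate one query with $O(b)$ expected flips. For a comparison, flip the amplified coin with probability $b$ and a fair coin otherwise.

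For a Gaussian query, let $\varphi$ be the standard normal density and define
$$\gamma(y)=b|y|+\frac{b^2}2,\qquad \pi(y)=\frac{ay-a^2/2+\gamma(y)}{2\gamma(y)}.$$
If $e_1,e_2,e_3$ are independent amplified coins, then $be_1y-b^2e_2e_3/2$ lies in $[-\gamma,\gamma]$ and has mean $ay-a^2/2$. Three flips therefore produce a Bernoulli variable with mean $\pi(y)$.

Expanding the exponential gives
$$\varphi(y-a)=\varphi(y)e^{-\gamma(y)}+\sum_{j\ge1}\nu(y,j)\,\pi(y)^j,\qquad \nu(y,j)=\varphi(y)e^{-\gamma(y)}\frac{(2\gamma(y))^j}{j!}.$$
The first term does not depend on $a$. Let its mass be $1-\beta$, so that the sum has mass $\beta$. Let $\Xi$ be the total mass of $\nu$, which is finite and known.

With probability $1-\beta$, sample from the normalized first term. Otherwise, repeatedly draw $(y,j)\sim\nu/\Xi$, and accept $y$ if $j$ independent Bernoulli$(\pi(y))$ variables all equal one. The output has density $\varphi(y-a)$.

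Each trial succeeds with probability $\beta/\Xi$. By Wald's identity, the expected number of flips is
$$\beta\cdot\frac\Xi\beta\cdot\frac3\Xi\sum_j j\int\nu(y,j)\,dy=6\int\varphi\,\gamma e^{\gamma}\le Cb,$$
where we used $b\le c_0$. ∎

## Appendix B. Analysis of Speculative Bootstrapping

**Proof of Theorem 2.**

*Step 1 (an ideal process).* Consider the sequential process that, at each step, forms $\hat p_i$ from $r$ fresh repetitions and then draws $z_i\sim\hat p_i$. Given the past, $\hat p_i$ is unbiased for the true conditional law $p_i$. The outcomes of this process therefore have law $P$.

Starting from the current history, define
$$S_0=0,\qquad S_i=\sum_{j\le i}\log\frac{\hat p_j(z_j)}{q_j(z_j)},\qquad A_i=\max\{h,S_0,\dots,S_i\}.$$
Induction gives $w_i=e^{S_i-A_i}$.

In a draft, $\hat p_i$ has the same conditional law as in the ideal process, while $z_i\sim q_i$ is conditionally independent of it. So a prefix $(\hat p_j,z_j)_{j\le i}$ with ideal probability $\Pi_i>0$ has draft probability $\Pi_ie^{-S_i}$. A prefix with $\Pi_i=0$ is never returned.

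*Step 2 (the scan).* We claim that, given the draft through step $i$, the probability that verification rejects the whole draft and passes all positions above $i$ is $1-w_i$.

This holds for $i=n$. Suppose it holds for $i$. Condition on the first $i-1$ steps and on $\hat p_i$, and average over $z_i$. The scan reaches position $i$ with probability
$$1-\sum_z\min\{q_i(z),w_{i-1}\hat p_i(z)\}=1-w_{i-1}+|\rho_i|.$$
It therefore stops at $i$ with probability $|\rho_i|$ and passes $i$ with probability $1-w_{i-1}$. This proves the claim. In particular, a draft fails with probability $1-e^{-h}$.

*Step 3 (exactness).* By Step 2, the probability of stopping at $i$ and returning a given prefix $(\hat p_j,z_j)_{j\le i}$ is
$$\Pi_i\,e^{-S_{i-1}}\frac{\rho_i(z_i)}{\hat p_i(z_i)}=\Pi_i\big(e^{-A_{i-1}}-e^{-S_i}\big)_+=\Pi_i\big(e^{-A_{i-1}}-e^{-A_i}\big).$$
The probability of drawing a given whole draft and accepting it is $\Pi_ne^{-A_n}$.

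Divide these probabilities by $e^{-h}$, and let $E$ be an independent standard exponential variable. We see that a successful draft has the law of the ideal process stopped when $S_i$ first exceeds $h+E$, or at the end of the window if this never happens.

This is a randomized stopping time. Concatenating successful drafts therefore reproduces the ideal process, and the output has law $P$.

*Step 4 (counting passages).* Fix a window, now of full length $n$. Measure $S$ from its start and put $S^*_i=\max_{0\le j\le i}S_j$. By Step 3, we may generate the ideal path first and cut it using independent exponentials $E_1,E_2,\dots$.

If there are $J$ threshold passages, the window takes at most $J+1$ successful generations, and
$$\sum_{l\le J}(h+E_l)\le S_n^*.$$
A renewal process with increments $h+E_l$ has mean overshoot at most $1+h$ at every level $s\ge0$. By Wald's identity, its expected number of renewals in $(0,s]$ is at most $s/(1+h)$. Hence $\mathbb EJ\le\mathbb ES_n^*/(1+h)$.

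*Step 5 (bounding the maximum).* Let $D_i=S_i^*-S_i$. Considering separately whether step $i$ sets a new maximum gives
$$e^{D_i}\le e^{D_{i-1}}e^{-(S_i-S_{i-1})}+S_i^*-S_{i-1}^*.$$
Under the ideal law, $e^{-(S_i-S_{i-1})}$ has conditional mean at most one. Thus $\mathbb Ee^{D_n}\le1+\mathbb ES_n^*$. By Jensen's inequality,
$$\mathbb ES_n^*-\mathbb ES_n\le\log(1+\mathbb ES_n^*)\le\tfrac12(1+\mathbb ES_n^*),$$
so $\mathbb ES_n^*\le2\,\mathbb ES_n+1$.

Since $\hat p_i$ is unbiased and $\mathrm{KL}\le\chi^2$,
$$\mathbb E(S_i-S_{i-1})=\mathbb E\,\mathrm{KL}(p_i\|q_i)+\mathbb E\,\mathrm{KL}(\hat p_i\|p_i)\le\mathbb E\,\mathrm{KL}(p_i\|q_i)+\frac{M-1}r.$$
Sum over all windows and apply the chain rule. The expected number of successful generations is at most the parenthesis in (2).

Each generation succeeds with probability $1-(1-e^{-h})^m$, whatever the history. This proves (2). Every window needs at least one generation, so $\mathcal T\ge W$. ∎

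## Appendix C. Upper Bound in Theorem 1

Constants in this appendix may depend on $\delta$. First let $k\le\sigma^2$, so that $R=\max\{\sqrt k,B/T\}\le B$. Set
$$p=\min\{1,R/k\},\qquad T'=\lceil B/R\rceil\le T.$$
Then $p\ge1/\sqrt k\ge1/\sigma$ and $pR\ge1$.

*Step 1 (pass to coins).* Apply Lemma 2. By Markov's inequality, we can truncate the simulation at $G=O(pB)$ flips with error probability at most $\delta/3$. Pad shorter runs with fair coins.

*Step 2 (compress).* Apply Theorem 2 with $M=2$, $Q$ uniform, and
$$\ell=r=\max\{\lceil2G/T'\rceil,\lceil pR\rceil\}=O(pR).$$
Then $W\le\lceil T'/2\rceil$ and $G/r\le T'/2$.

A sign with mean $u$ has divergence at most $u^2$ from a fair coin. Hence $K\le\bar K:=G/(p\sigma)^2$, and
$$\frac{\bar K}{T'}=O\Big(\frac R{p\sigma^2}\Big)=O\Big(\frac{\max\{R,k\}}{\sigma^2}\Big)=O\Big(1+\frac B{\sigma^2T}\Big).\tag{5}$$

Choose $h=C_1(1+\bar K/T')$ and $m=\lceil C_1e^h\rceil$. The denominator in (2) is at least $1-e^{-C_1}$. For large enough $C_1$, (2) gives $\mathbb E(\mathcal T-W)\le\delta T'/6$. The event $\mathcal T>T'$ implies $\mathcal T-W\ge T'/2$, so it has probability at most $\delta/3$. Stop after $T'$ generations.

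*Step 3 (count evaluations).* The repetition counts in Lemma 1 are drawn in advance, so all coins of a generation can be produced in parallel. Every point used is evaluated at least $r/p^2\ge R/p\ge k$ times.

The expected total number of evaluations is
$$O(T'm\ell r/p^2)=O(mBR).$$
Stop before any generation that would exceed $3/\delta$ times this bound. This adds error probability at most $\delta/3$. By (5), the resulting budget satisfies (1). Taking $\delta=0.1$ bounds $\mathfrak B$.

For $k>\sigma^2$, use the construction with fidelity $k_0=\lfloor\sigma^2\rfloor$ and repeat every evaluation $\lceil k/k_0\rceil=O(\kappa)$ times, discarding the extra results. Here $R=\kappa\max\{\sigma,B/T\}$, so (1) follows. ∎

## Appendix D. Lower Bounds on the Tree

A centered variable $\Delta$ has *proxy* $\tau$ if $\mathbb Ee^{u\Delta}\le e^{u^2\tau/2}$ for all real $u$. We use two standard facts (Boucheron et al., 2013). After centering, a variable in an interval of length $2w$ has proxy $w^2$, and so does a $w$-Lipschitz function of a standard normal variable.

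### D.1 The Gain from One Generation

**Lemma 4.** *Let independent centered variables $\Delta_v$, indexed by the internal vertices, have proxies $\tau_v$ with sum $V_0$. For $\alpha>0$, give the edge from $v$ to $vs$ the weight $\exp(\alpha s\Delta_v-\alpha^2\tau_v)$. Let $Y$ be the largest product of weights along a downward path from the root, including the empty path. Then*
$$\mathbb EY\le(1+2\alpha\sqrt{V_0})^2.$$

*Proof.* Define $Y_v\ge1$ in the same way for paths starting at $v$, and write $Z_{v,s}$ for the edge weights. Then
$$(Y_v-1)^2\le\sum_{s=\pm1}(Z_{v,s}Y_{vs}-1)^2.$$
The proxy condition gives $\mathbb EZ_{v,s}^2\le1$, and Jensen's inequality gives $\mathbb EZ_{v,s}\ge1-\alpha^2\tau_v$. Since $Z_{v,s}$ is independent of $Y_{vs}$,
$$\mathbb E(Z_{v,s}Y_{vs}-1)^2\le\mathbb E(Y_{vs}-1)^2+2\alpha^2\tau_v\,\mathbb EY_{vs}.$$

Put $y=\max_v\mathbb EY_v$. Induction from the leaves gives $\mathbb E(Y_v-1)^2\le4\alpha^2V_0y$ for all $v$. Hence $(y-1)^2\le4\alpha^2V_0y$. It follows that $\sqrt y-1\le\sqrt y-1/\sqrt y\le2\alpha\sqrt{V_0}$. ∎

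### D.2 Proof of Lemma 3

Evaluating either child of $v$ is equivalent to observing $a\theta_v+\mathcal N(0,1)$. Say that this adds *precision* $a^2$ to $v$. We help the algorithm by revealing $\theta_v$ at the end of the generation in which its total precision reaches one.

The likelihood factorizes over vertices, so the signs remain independent given the history. Let $\Delta_{j,v}$ be the change in the posterior mean of $\theta_v$ in generation $j$. Given the past and the chosen evaluations, these changes are independent and centered. They have the following proxies $\tau_{j,v}$.

- **Before revelation.** If the generation adds precision $t<1$, the posterior mean changes from $\tanh u$ to $\tanh(u+t\theta_v+\sqrt t\,\xi)$, with $\xi$ standard normal. Given $\theta_v$, this is $\sqrt t$-Lipschitz in $\xi$. Its two conditional means differ by at most $2t$. So $\tau_{j,v}=2t\ge t+t^2$ is a proxy.
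- **At revelation.** The change lies in an interval of length two, so $\tau_{j,v}=1$.
- **After revelation.** The change is zero, so $\tau_{j,v}=0$.

For each $v$, the sum $\sum_j\tau_{j,v}$ is at most $3$, and at most three times the total precision of $v$. The total precision over all vertices is at most $a^2B'$, and at most $B'/k$ vertices receive any. Thus $V_j=\sum_v\tau_{j,v}$ satisfies $\sum_jV_j\le3V$ on every run.

Let $Y^{(j)}$ be the maximum from Lemma 4 for generation $j$. The partial products of $Y^{(j)}/(1+2\alpha\sqrt{V_j})^2$ form a supermartingale. By concavity of $x\mapsto\log(1+2\alpha\sqrt x)$,
$$\mathbb E\prod_{j=1}^TY^{(j)}\le\big(1+2\alpha\sqrt{3V/T}\big)^{2T}.$$

Let $\bar U(z)$ be the final posterior mean of $U_\theta(z)$. The proxies along any path sum to at most $3L$. So, simultaneously for all leaves,
$$e^{\alpha\bar U(z)}\le e^{3\alpha^2L}\prod_jY^{(j)}.$$
Given the final history, $U_\theta(\hat z)-\bar U(\hat z)$ has proxy $L$. Therefore
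$$\mathbb Ee^{\alpha U_\theta(\hat z)}\le e^{7\alpha^2L/2}\big(1+2\alpha\sqrt{3V/T}\big)^{2T}.$$
Markov's inequality with $\alpha=a/14$ gives (4). ∎

### D.3 Lower Bound in Theorem 1

Suppose a blind run succeeds with probability at least $e^{-a^2L/112}$ for uniform $\theta$. The number of nonempty generations is at most $T_0=\min\{T,\lfloor B'/k\rfloor\}$. We have $T_0\ge1$, since (4) with $V=0$ rules out an algorithm that makes no evaluations.

Put $x=a^2L/(224T_0)$. Then (4) gives $a\sqrt{V/T_0}\ge e^x-1\ge xe^{x/2}$. Rearranging,
$$B'\ \ge\ \max\{1,a^2k\}\,\frac{L^2}{224^2\,T_0}\exp\Big(\frac{a^2L}{224\,T_0}\Big).\tag{6}$$

Take $a=1/(4\sigma)$, so that $\max\{1,a^2k\}\ge\kappa/16$. Using $T_0\le T$ and $T_0\le B'/k$ in (6) gives, respectively,
$$B'\ge c\,\kappa\frac{B^2}T\exp\Big(\frac{cB}{\sigma^2T}\Big),\qquad B'\ge c\sqrt{\kappa k}\,B.$$
If $B/T\ge\sigma^2$, then $R=\kappa B/T$, and the first inequality is the bound in (1). Otherwise the exponential factor in (1) is bounded by a constant, and the two inequalities together give that bound.

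So, after decreasing $c$, any budget below the lower bound in (1) gives blind success probability less than $e^{-a^2L/112}$. This is at most $0.1$ when $B\ge C\sigma^2$. Under the same condition, the ES has confidence at least $0.9$.

By the chain rule and Pinsker's inequality, the real and blind runs are within total variation distance $\eta\sqrt{B'}/(2\sigma)$. Choose $\eta$ so that this is at most $0.1$ for all budgets below the bound. The real success probability is then at most $0.2$ on average over $\theta$, and hence for some $\theta$. ∎

### D.4 Proof of Proposition 1

**(a)** Take $a=1/(4\sigma)$ and $\eta=1/2$. Couple the real and blind runs until an optimal terminal point is evaluated. The real run can succeed only if the blind run evaluates or outputs such a point.

The blind run evaluates at most $B'/k\le B^2e^{cB/\sigma^2}$ distinct points. For each $l$, apply the blind bound from D.3 to the algorithm that outputs the $l$-th of them. A union bound shows that the success probability is at most
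$$(1+B^2e^{cB/\sigma^2})\,e^{-a^2L/112}.$$
This is at most $e^{-cB/\sigma^2}$ when $c$ is small and $B\ge C\sigma^2\log B$. Every non-optimal point has value at least $1/2$. The guarantee for the ES is in Section 5.3.

**(b)** Extend $f_\theta$ linearly to the simplex of probability vectors on the search space. An evaluation at $(u_x)_x$ can be generated as $\sum_xu_xy_x$, from independent $y_x\sim\mathcal N(f_\theta(x),\sigma^2/u_x)$ on the support of $u$. Giving the algorithm all these $y_x$ adds total precision at most $a^2$.

The proof of Lemma 3 allows fractional precisions, so (4) holds with $V=a^2B'$. For $k\le\sigma^2$, D.3 uses only this value of $V$ and the bound $T_0\le B'/k$.

Finally, a vector with regret at most $\eta/2$ puts at least half its mass on optimal terminal points. Sampling from the output would turn confidence $0.8$ into success probability at least $0.4$, contradicting the bound $0.2$. ∎

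## Appendix E. Finite Classes

### E.1 Proof of Proposition 2

Fix a generation and its points, and put
$$d(f')=\sigma^{-2}\sum_t(f'(x_t)-f(x_t))^2.$$

*Step 1 (the true objective gains weight).* The ratio of the update factors of $f'$ and $f$ has mean $e^{-d(f')/8}$. By Jensen's inequality, the expected increase of $\log\pi(f)$ is at least
$$-\log\sum_{f'}\pi(f')e^{-d(f')/8}\ \ge\ \frac19\sum_{f'}\pi(f')\min\{1,d(f')\}.$$
The total increase over all generations is at most $\log N$.

*Step 2 (the median is close).* We claim that
$$\min\{1,d(g)\}\le4\sum_{f'}\pi(f')\min\{1,d(f')\}.$$
This is immediate if $\pi(d>1)\ge1/4$. Otherwise, fix $t$. At least half the weight satisfies $|f'(x_t)-f(x_t)|\ge|g(x_t)-f(x_t)|$, so at least a quarter satisfies this and $d(f')\le1$. Summing the squared inequality over $t$ proves the claim.

Let $\alpha_j$ be the expectation of $\min\{1,d(g)\}$ in generation $j$, given the earlier generations. Steps 1 and 2 give $\sum_j\mathbb E\alpha_j\le36\log N$.

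*Step 3 (the runs are close).* Let $P_f$ and $P_g$ be the laws of the reference run on $f$ and $g$. Define a hybrid law $\tilde P$. It answers a query using $f$ if the partial sum defining $d(g)$, including that query, is at most one. Otherwise it uses $g$.

The chain rule gives $\mathrm{KL}(P_g\|\tilde P)\le\alpha_j/2$, so $\mathrm{TV}(P_g,\tilde P)\le\sqrt{\alpha_j}/2$. Also,
$$\mathrm{TV}(\tilde P,P_f)\le\tilde P(d(g)>1)\le\alpha_j+\sqrt{\alpha_j}/2.$$
Hence $\mathrm{TV}(P_g,P_f)\le2\sqrt{\alpha_j}$. Averaging over generations and applying Jensen's inequality gives $12\sqrt{\log N/T}$. ∎

### E.2 Upper Bound in Theorem 3

Proposition 2 with $O(\log N)$ generations gives budget $O(B\log N)$.

For the other bound, repeat Appendix C with $k=1$, so that $p=1$ and $T'=T$. Let $Q$ be the uniform mixture, over the family, of the laws of the coin sequence. It has full support, because the coins have means of absolute value at most $1/2$. Also $\mathrm{KL}(P\|Q)\le\log N$.

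We can therefore take $\bar K=\log N$. Then $h$ and $m$ are bounded, and the budget is $O(B^2/T)$. ∎

### E.3 Lower Bound in Theorem 3

Use (3) with $a^2=300/L$, which is allowed when $B\ge C\sigma^2$. The ES has confidence at least $0.9$. Let
$$B'=\lfloor cB\min\{B/T,\log N\}\rfloor.$$
For small $c$, (6) shows that every blind algorithm of budget $B'$ and depth $T$ succeeds with probability at most $e^{-300/112}<0.1$ for uniform $\theta$. We transfer this bound to a family of $N$ randomly chosen objectives.

*Step 1 (discrete records).* Terminal evaluations in a blind run carry no information. By padding, we may assume that the algorithm makes exactly $B'$ observations $\zeta_l=a\theta_{v_l}+\mathcal N(0,1)$.

The law of $|\zeta_l|$ depends on neither $v_l$ nor $\theta$. So the magnitudes $u_l=|\zeta_l|$ can be drawn independently in advance. Given $u_l$, the sign $s_l$ of $\zeta_l$ has mean $\theta_{v_l}\tanh(au_l)$.

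A *record* $\omega$ consists of all pairs $(v_l,s_l)$ and the output leaf. The logarithm of the number of records is at most $(L+1)(B'+1)\le B^3$. Relative to a run with fair signs, the likelihood ratio is
$$\Lambda_\theta(\omega,u)=\prod_l\big(1+s_l\theta_{v_l}\tanh(au_l)\big).$$
Under $\theta$, its mean is at most $(1+a^2\mathbb Eu_1^2)^{B'}\le e^{2a^2B'}\le N^{1/8}$ for small $c$. Hence
$$\Pr\nolimits_\theta(\Lambda_\theta>N^{1/4})\le N^{-1/8}.\tag{7}$$

*Step 2 (choosing the family).* Define
$$\Gamma_\theta(\omega,u)=\min\{\Lambda_\theta(\omega,u),N^{1/4}\}\,\mathbf 1\{U_\theta(\hat z)\ge aL/2\}.$$
Draw $\theta^1,\dots,\theta^N$ independently and uniformly. For each fixed $u$, Hoeffding's lemma and the standard bound on a maximum of sub-Gaussian variables give
$$\mathbb E\max_\omega\Big(\frac1N\sum_i\Gamma_{\theta^i}(\omega,u)-\mathbb E_\theta\Gamma_\theta(\omega,u)\Big)\le N^{1/4}\sqrt{\frac{B^3}{2N}}\le B^{-1/2}.$$
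Here $\mathbb E_\theta$ averages over uniform $\theta$. Fix a sample for which the average of this maximum over $u$ is at most $B^{-1/2}$. This choice does not depend on the algorithm.

*Step 3 (conclusion).* Take any algorithm of budget $B'$ and depth $T$, even one that knows the sample. Under its run with fair signs, the expectation of $\mathbb E_\theta\Gamma_\theta$ is at most its blind success probability for uniform $\theta$, hence at most $0.1$.

By change of measure, Step 2 and (7), its average blind success probability on the sample is at most
$$0.1+B^{-1/2}+N^{-1/8}\le0.3.$$
Choosing $\eta$ as in D.3 adds at most $0.1$ for the real run. So the algorithm does not have confidence $0.8$ on this family of at most $N$ objectives. ∎
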